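\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{hypothesis}{Line hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mca}{\mathcal A}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Ver}{\mathsf{Ver}}

\title{The Price of Greediness for Greedy-GQ with Linear Function Approximation under Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy-GQ performs off-policy control by seeking a stationary point of the mean squared projected Bellman error. Its finite-sample analyses use a softmax target policy with parameter $\sigma$, and Wang and Zou \cite{WZ20} suggested that a greedier policy must be paid for with slower convergence. This paper determines that price. We show that Greedy-GQ with constant stepsizes needs $\Theta(\sigma)$ transitions in the worst case, while the problem itself can be solved from a number of transitions that does not depend on $\sigma$. Our main result shows that the price reappears as computation for every algorithm. We embed a verifiable sequential computation of length $L$ in the objective of a small, well-conditioned, two-action MDP, with $\sigma$ nearly linear in $L$ and with only inverse-polynomial accuracy. Hence no algorithm has running time $\sigma^\kappa$ with $\kappa<1$, up to polynomial factors, unless all such computations can be shortcut. For the exactly greedy policy, even getting near an approximately stationary point takes superpolynomial time under standard cryptographic assumptions. Under those assumptions, the piecewise quadratic geometry of the greedy objective therefore cannot yield a polynomial convergence guarantee of the usual kind.
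\end{abstract}

\section{Introduction}
Reinforcement learning (RL) with a large state space relies on function approximation, and it often has to learn from data collected by another policy. Q-learning can diverge in this setting. Greedy-GQ \cite{Maei10} replaces it with a two timescale stochastic gradient method for the mean squared projected Bellman error (MSPBE). The method is incremental, and the cost of an update is linear in the number of features.

The MSPBE for control is non-convex. With a greedy target policy it is also non-differentiable. The first finite-sample analysis \cite{WZ20} therefore uses a smooth target policy, such as softmax with parameter $\sigma$, and bounds the time needed to make the gradient small. The bound worsens as $\sigma$ grows. From this and from experiments, \cite{WZ20} suggests a trade-off between the speed of convergence and the greediness of the policy. It also asks whether the greedy case $\sigma=\infty$ can be handled by using the fact that the objective is then piecewise quadratic.

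An upper bound cannot establish a trade-off. The slowdown could come from the analysis, from the algorithm, from a lack of information in the data, or from the optimization problem. In this paper we separate these possibilities.

\subsection{Summary of Major Challenges and Contributions}
In this summary we suppress factors that are polynomial in the accuracy, dimension, conditioning and mixing parameters.

We first show that the trade-off is real for Greedy-GQ and that it is linear in $\sigma$ (Theorem~\ref{thm:gq}). We then show that it is not statistical. An algorithm that stores and replays its data needs a number of transitions independent of $\sigma$, although its running time is still linear in $\sigma$ (Theorem~\ref{thm:replay}). These two results are unconditional and use mostly standard tools.

The main result is that the running time cannot be improved (Theorem~\ref{thm:main} and its corollaries). It applies to every algorithm, even one that is given the whole MDP. Like any superpolynomial lower bound for such a problem at present, it is conditional. Standard cryptographic assumptions exclude a polynomial dependence on $\log\sigma$, and they exclude a polynomial-time algorithm for the greedy objective. A stronger hypothesis, that one cannot do much better than walk along a verifiable line, shows that the exponent one of Greedy-GQ is optimal.

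The main challenge is to isolate $\sigma$. The usual way to make gradient descent hard is to hide a long valley whose slope is exponentially small. That would show only that high accuracy is expensive. Here the slopes of the objective are polynomially bounded, and the gradient must stay above an inverse polynomial until the computation has finished. A parameter that moves a distance $r$ must therefore release energy of order $r$, so a large parameter can be rewritten only a few times. We overcome this by storing checkpoints of the computation at geometrically spaced amplitudes. A small-amplitude level weakly pushes an answer into the level above, which verifies the answer and then holds it firmly. The construction has no spurious stationary points, not even saddle points.

A second challenge is that a two-action MSPBE is very restricted. Each next state contributes one fixed function of one linear form, so there is no depth with which to evaluate a circuit. The parameters themselves have to carry out the computation.

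\subsection{Related Work}
\textbf{Greedy-GQ.} The rate of \cite{WZ20} has been improved by mini-batches \cite{XL21}, by variance reduction \cite{Ma21}, and by a sharper analysis of the original update \cite{WZZ24}. These works concern the dependence on the accuracy. In \cite{WZ20,WZZ24} the smoothness constant of the objective is of order $\sigma^2$. The geometry of the unprojected greedy Bellman residual is studied in \cite{LY26}. We know of no earlier lower bound in terms of $\sigma$.

\textbf{Oracle lower bounds.} For general non-convex functions, the number of gradient queries must grow with the smoothness constant \cite{CDHS20}, and without smoothness one cannot efficiently get near an approximately stationary point \cite{KS21}. The weaker Goldstein notion is tractable \cite{Zhang20}; see \cite{K26} for recent lower bounds. These lower bounds hide the function behind an oracle, so they do not apply to an explicitly given MDP. For explicit piecewise affine functions, \emph{testing} stationarity is hard \cite{TS25}. We study the different problem of finding some stationary point.

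\textbf{Continuous local search.} Finding stationary points is cryptographically hard \cite{HY17} and complete for the class CLS \cite{FGHS21,BR21}, even for quadratic programs \cite{FGHS24}. Those reductions use an accuracy that is exponentially small relative to the slopes of the objective. We borrow the verifiable line problem from \cite{BPR15,CHK19}. Recursive checkpointing goes back to \cite{Bennett89}, a large branching factor is used to reduce overhead in \cite{EFKP20}, and geometrically separated weights are a standard device for simulating circuits \cite{SY91,FGHS24}. What is new here is a way to combine them with bounded slopes, inverse-polynomial accuracy and nearly linear overhead.

\section{Preliminaries}
\subsection{Markov Decision Process}
We consider a Markov decision process (MDP) with a finite action set $\mca$, a discount factor $\gamma\in(0,1)$, and possibly random rewards in $[-1,1]$. A fixed behavior policy generates one trajectory $(s_t,a_t,r_t)_{t\ge0}$. The stationary distribution of $(s_t,a_t)$ is $\mu$.

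\subsection{Linear Function Approximation}
Given features $\phi_{s,a}\in\R^N$, let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$. The target policy is $\pi_\theta(a|s)\propto e^{\sigma Q_\theta(s,a)}$, and
\[
\bar V_s(\theta)=\sum_a\pi_\theta(a|s)Q_\theta(s,a).
\]
For $\sigma=\infty$ we put $\bar V_s(\theta)=\max_aQ_\theta(s,a)$. Write $\phi_t=\phi_{s_t,a_t}$ and $\delta_t(\theta)=r_t+\gamma\bar V_{s_{t+1}}(\theta)-\phi_t^\top\theta$. The MSPBE is
\[
J_\sigma(\theta)=h(\theta)^\top C^{-1}h(\theta),\qquad h(\theta)=\E_\mu[\delta_t(\theta)\phi_t],\qquad C=\E_\mu[\phi_t\phi_t^\top].
\]
We work on the ball $\Theta=\{\|\theta\|\le R\}$ with $R\ge1$. A point $\theta\in\Theta$ is \emph{$\varepsilon$-stationary} if
\[
\gap(\theta):=\max_{v\in\Theta}\langle\nabla J_\sigma(\theta),\theta-v\rangle\le\varepsilon .
\]
If $\|\theta\|\le R-1$, the gap lies between $\|\nabla J_\sigma(\theta)\|$ and $2R\|\nabla J_\sigma(\theta)\|$. For $\sigma=\infty$, any Clarke subgradient may be used in place of the gradient.

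\subsection{Greedy-GQ Algorithm}
Define the update directions
\[
G_t(\theta,\omega)=\delta_t(\theta)\phi_t-\gamma(\omega^\top\phi_t)\nabla\bar V_{s_{t+1}}(\theta),\qquad U_t(\theta,\omega)=(\delta_t(\theta)-\omega^\top\phi_t)\phi_t .
\]
With $\omega^*(\theta)=C^{-1}h(\theta)$, we have $\E_\mu G_t(\theta,\omega^*(\theta))=-\frac12\nabla J_\sigma(\theta)$. As in \cite{WZZ24}, we use the projected algorithm
\begin{equation}\label{eq:gq}
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha G_t(\theta_t,\omega_t)\big),\qquad
\omega_{t+1}=\Pi_\Omega\big(\omega_t+\beta U_t(\theta_t,\omega_t)\big),
\end{equation}
started in $\Theta\times\Omega$. Here $\Omega$ is the ball of radius $(1+2R)/\lambda$, with $\lambda$ as in Assumption~\ref{as:1}. It contains $\omega^*(\theta)$ for every $\theta\in\Theta$.

\subsection{Verifiable Lines}
A \emph{line instance} of size $n$ consists of Boolean circuits $\Succ$ and $\Ver$ of total size at most $n$, a string $\xi_0$, and a length $L\le2^n$. Put $\xi_{i+1}=\Succ(\xi_i)$. It is promised that $\Ver(\xi_i,i)=1$ for $0\le i\le L$. A \emph{forgery} is a pair $(\xi,i)$ with $i\le L$, $\Ver(\xi,i)=1$ and $\xi\ne\xi_i$. A \emph{solution} is a list of polynomially many pairs that contains $(\xi_L,L)$ or a forgery.

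Instances without forgeries form the problem Sink-of-Verifiable-Line \cite{BPR15}. It has no randomized polynomial-time algorithm if indistinguishability obfuscation and one-way permutations exist \cite{GPS16}. The version with forgeries is the relaxed problem of \cite{CHK19}, which is hard if learning with errors is sub-exponentially hard \cite{JKKZ21}. (That version asks for a single pair. A random entry of our list succeeds with inverse-polynomial probability.)

Walking along the line takes time $L\cdot\poly(n)$. If the circuits are black boxes for a line of long random strings, nothing better is possible. Our sharpest conclusion assumes that explicit circuits do not help in general.

\begin{hypothesis}
For no $\kappa<1$ does a randomized algorithm solve all line instances in time $L^\kappa\poly(n)$.
\end{hypothesis}

\section{The Price of Greediness}
We use the assumptions of \cite{WZ20} in quantitative form.

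\begin{assumption}[Problem solvability]\label{as:1}
$C\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}
\begin{assumption}[Bounded feature]
$\|\phi_{s,a}\|\le1$ for all $(s,a)$.
\end{assumption}
\begin{assumption}[Geometric uniform ergodicity]
For some $\tau\ge1$ and every initial pair, the law of $(s_t,a_t)$ is within $2^{1-t/\tau}$ of $\mu$ in total variation.
\end{assumption}

The symbol $\poly$ without an argument denotes a polynomial in $N,|\mca|,1/\lambda,\tau,R$ and $1/\varepsilon$. It never depends on $\sigma$. We begin with a sharper form of the softmax estimates in \cite{WZ20}.

\begin{lemma}\label{lem:soft}
For $0<\sigma<\infty$ and all $s,\theta$,
\[
0\le\max_aQ_\theta(s,a)-\bar V_s(\theta)\le\frac{\log|\mca|}{\sigma},\quad
\|\nabla\bar V_s(\theta)\|\le1+2\log|\mca|,\quad
\|\nabla^2\bar V_s(\theta)\|\le\sigma(2+8\log|\mca|).
\]
\end{lemma}

Thus the bias of the backup is of order at most $1/\sigma$. The next theorem shows that Greedy-GQ pays the reciprocal of this quantity.

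\begin{theorem}\label{thm:gq}
(a) There are constant stepsizes and $T\le(1+\sigma)\poly$ such that \eqref{eq:gq} satisfies $\E[\gap(\theta_M)]\le\varepsilon$, where $M$ is uniform on $\{0,\dots,T-1\}$.

(b) There is an MDP with one state, two actions, one feature, $R=2$ and $\theta_0=1$ such that, for all $\sigma\ge12$, all $\alpha,\beta>0$ and all $t\le T$,
\[
\mathbb P\big(\gap(\theta_t)\le1/20\big)\le1200\,T/\sigma .
\]
\end{theorem}

The additional transitions are not needed for the information that they carry.

\begin{theorem}\label{thm:replay}
For every finite $\sigma$, an $\varepsilon$-stationary point can be found with probability at least $0.9$ from a trajectory of length $\poly$, using $(1+\sigma)\poly$ arithmetic operations and exponentials.
\end{theorem}

We now state the main result.

\begin{theorem}\label{thm:main}
Fix a rational $\gamma\in(0,1)$ and $\eta>0$. There are a constant $c$ and a polynomial-time reduction that maps a line instance of size $n$ and length $L$ to a finite two-action MDP with features, a behavior policy, and numbers $\varepsilon,\sigma_0$, with the following properties.
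\begin{enumerate}
\item The number of states, $N$, $1/\lambda$ and $1/\varepsilon$ are at most $n^c$. Moreover $\tau=5$, $R=2$, and each action is taken with probability at least $\gamma^2/16$.
\item $\sigma_0\le n^cL^{1+\eta}$.
\item Let $\sigma\in[\sigma_0,\infty]$. Suppose that $\theta\in\Theta$ is $\varepsilon$-stationary, or that $\theta\in\R^N$ and $J_\sigma$ has a (sub)gradient of norm at most $\varepsilon$ at $\theta$. Then a solution of the line instance can be computed from $\theta$ in polynomial time.
\item If the instance has no forgeries, then $\xi_L$ can be computed in polynomial time from any point within distance $n^{-c}$ of such a $\theta$.
\end{enumerate}
\end{theorem}

In the corollaries, algorithms may be randomized, must succeed with probability $2/3$, and may be given the whole MDP. Their running time may also be polynomial in the length of its description.

\begin{corollary}\label{cor:1}
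If $\varepsilon$-stationary points can be found in time $(1+\sigma)^\kappa\poly$, then for every $\eta>0$ line instances can be solved in time $L^{\kappa+\eta}\poly(n)$. Under the line hypothesis, $\kappa\ge1$. In particular, no algorithm that spends time polynomial in $\log\sigma$ and the other parameters on each transition can succeed with $(1+\sigma)^\kappa\poly$ transitions for some $\kappa<1$.
\end{corollary}

Variance reduction, momentum, adaptive stepsizes and annealing of $\sigma$ therefore cannot improve the exponent of $\sigma$ in Theorem~\ref{thm:gq}(a), if the hypothesis holds. The next corollary needs only the standard assumptions.

\begin{corollary}\label{cor:2}
Suppose that Sink-of-Verifiable-Line has no randomized polynomial-time algorithm. Then no algorithm finds an $\varepsilon$-stationary point of $J_\sigma$ in time polynomial in $\log\sigma$ and the other parameters. For the greedy objective $J_\infty$, no algorithm finds in time $\poly$ a point within distance $\varepsilon$ of an $\varepsilon$-stationary point.
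\end{corollary}

Under its assumption, Corollary~\ref{cor:2} answers the question of \cite{WZ20} about the greedy policy in the negative for these notions of stationarity. It does not exclude Goldstein stationarity at an inverse-polynomial radius, which averages the gradients over a neighborhood.

\section{Proof Sketch}
We outline the proof of Theorem~\ref{thm:main} in four steps. Complete proofs of all results are in the supplementary materials.

\textbf{Step 1.} We change the units. Suppose that a variable $u_i\in[0,1]$ is stored in the parameter $x_i=r_iu_i$. A small derivative in $x_i$ then means that the derivative in $u_i$ is small compared with $r_i$. We may thus design a potential in which each variable has its own tolerance $r_i$. Every coefficient must be polynomially bounded relative to the tolerances of its own variables, but different tolerances may be exponentially far apart. Their ratio will determine $\sigma_0$.

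\textbf{Step 2.} We turn a potential that computes a map $\Psi$ into one that computes $\Psi^B$, using a single copy of the old potential. We add $B$ registers, each with a lock. The old potential receives the last locked value and weakly pushes its image into the first unlocked register. A verifier closes the lock when the register is correct. At a stationary point there can be no first unlocked register.

\textbf{Step 3.} We repeat Step 2 about $\log_BL$ times. Each repetition adds polynomially many variables and widens the range of tolerances by a factor $B\cdot\poly(n)$. When $B$ is a large power of $n$, the total range is at most $L^{1+\eta}\poly(n)$.

\textbf{Step 4.} We write the potential as a sum $f$ of two-action softmax backups. We then build an MDP whose MSPBE is $H^2$ plus a harmless quadratic, up to scaling, where $H$ is a positive constant plus a multiple of $f$ plus a function of one further weight. Off-policy sampling prevents that weight from cancelling $H$. Stationary points of the MSPBE are then nearly stationary for $f$.

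\section{Conclusion}
We showed that a greedier target policy costs computation rather than information. Greedy-GQ pays a factor $\sigma$ in transitions because it does a bounded amount of work on each one. Replay removes this factor from the sample size. Under the line hypothesis, no algorithm reduces its exponent in the running time.

We did not optimize the dependence on the other parameters. Our hard MDPs are easy to control, so the hardness belongs to the MSPBE as an objective, and other objectives may avoid it. It remains open whether the problem in Corollary~\ref{cor:2} is complete for CLS, and whether the exponent in Corollary~\ref{cor:1} can be derived from a more standard assumption.

\begin{thebibliography}{99}\small
\bibitem{AB99} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BR21} Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. \emph{STOC}, 2021.
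\bibitem{Bennett89} C. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 1989.
\bibitem{BRS18} J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem{BPR15} N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. \emph{FOCS}, 2015.
\bibitem{CDHS20} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{CHK19} A. Choudhuri, P. Hub\'a\v cek, C. Kamath, K. Pietrzak, A. Rosen, and G. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat--Shamir. \emph{STOC}, 2019.
\bibitem{DD19} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{EFKP20} N. Ephraim, C. Freitag, I. Komargodski, and R. Pass. Continuous verifiable delay functions. \emph{EUROCRYPT}, 2020.
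\bibitem{FGHS21} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{STOC}, 2021.
\bibitem{FGHS24} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. \emph{STOC}, 2024.
\bibitem{GPS16} S. Garg, O. Pandey, and A. Srinivasan. Revisiting the cryptographic hardness of finding a Nash equilibrium. \emph{CRYPTO}, 2016.
\bibitem{HY17} P. Hub\'a\v cek and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.
\bibitem{JKKZ21} R. Jawale, Y. Kalai, D. Khurana, and R. Zhang. SNARGs for bounded depth computations and PPAD hardness from sub-exponential LWE. \emph{STOC}, 2021.
\bibitem{KM97} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 1997.
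\bibitem{K26} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{KS21} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{NeurIPS}, 2021.
\bibitem{LY26} D. Lee and H. Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.
\bibitem{Ma21} S. Ma, Z. Chen, Y. Zhou, and S. Zou. Greedy-GQ with variance reduction: Finite-time analysis and improved complexity. \emph{ICLR}, 2021.
\bibitem{Maei10} H. Maei, C. Szepesv\'ari, S. Bhatnagar, and R. Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem{SY91} A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.}, 1991.
\bibitem{TS25} L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. \emph{SODA}, 2025.
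\bibitem{WZZ24} Y. Wang, Y. Zhou, and S. Zou. Finite-time error bounds for Greedy-GQ. \emph{Machine Learning}, 2024. arXiv:2209.02555.
\bibitem{WZ20} Y. Wang and S. Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. \emph{UAI}, 2020. arXiv:2005.10175.
\bibitem{XL21} T. Xu and Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. \emph{AISTATS}, 2021.
\bibitem{Zhang20} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

\newpage
\appendix
{\Large\textbf{Supplementary Materials}}

\section{Useful Lemmas for Proving Theorem \ref{thm:main}}
\subsection{Iterating a Module}
Let $P(q,u)$ be a polynomial in an \emph{input} $q$ and \emph{variables} $u$, all with coordinates in $[0,1]$. Each variable $u_i$ has a \emph{tolerance} $r_i>0$. We call $u$ an \emph{equilibrium} at $q$ if, for every $i$,
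\[
\partial_{u_i}P<-r_i\ \Rightarrow\ u_i=1,\qquad \partial_{u_i}P>r_i\ \Rightarrow\ u_i=0 .
\]
A term \emph{pulls} a variable toward $1$ with strength $s$ if its partial derivative is at most $-s$, and toward $0$ if it is at least $s$. In an equilibrium, a variable whose net pull exceeds its tolerance is at the corresponding endpoint.

Some groups of variables are called \emph{registers}. We read a register by rounding each coordinate to the nearest bit. Some registers hold a pair $(\xi,i)$ in designated positions. An assignment is \emph{clean} if none of these pairs is a forgery. A formula \emph{certifies} a string $a$ if $a$ satisfies it and every other satisfying string holds a forgery.

A \emph{module} is a polynomial $P$ of degree at most four with tolerances in $(0,1]$, together with \emph{output} variables $o$ of tolerance $1$. It \emph{computes} a map $\Psi$ on a set $\mathcal D$ of Boolean strings if $o=\Psi(q)$ in every clean equilibrium at every $q\in\mathcal D$. It has \emph{cost} $W$ if $|\partial_{q_k}P|\le W$ on the whole cube, for all $k$.

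For example, suppose that each of the at most $m$ bits of $\Psi(q)$ depends on at most three bits of $q$. Let $\tilde\Psi_k$ be the multilinear extension of the $k$th bit. Then
\begin{equation}\label{eq:local}
2\sum_ko_k\big(1-2\tilde\Psi_k(q)\big)
\end{equation}
computes $\Psi$ at cost $4m$.

\begin{lemma}\label{lem:iter}
Let $P'$ compute $\Psi$ on $\mathcal D'$ at cost $W\ge1$, and let $r'$ be its smallest tolerance. Suppose that for all $q\in\mathcal D$ and $1\le j\le B$, we have $\Psi^{j-1}(q)\in\mathcal D'$ and a given 3-CNF formula $\Phi_j(q,\cdot)$ certifies $\Psi^j(q)$. Let $m$ bound the length of the strings and the number of clauses in each formula. Then there is a module that computes $\Psi^B$ on $\mathcal D$ at cost $200m^3B$, with all tolerances at least $\min\{r',1/4\}/(18mW)$.
\end{lemma}

\begin{proof}
Let $q'$ and $o'$ be the input and output of $P'$. The coordinates of $q'$ now become variables. Add registers $X_1,\dots,X_B$, scalar \emph{locks} $Y_1,\dots,Y_B$, scalar \emph{selectors} $E_1,\dots,E_B$, and a new output $o$. Write $X_0=q$ and define
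\[
d(a,b)=\sum_k(a_k+b_k-2a_kb_k),\qquad s_j=Y_j+\sum_{i<j}(1-Y_i),
\]
\[
v_j=\sum_kX_{j,k}(1-X_{j,k})+\sum_{\text{clauses of }\Phi_j}\ \prod_{\text{literals }l}\big(1-l(q,X_j)\big).
\]
A literal has value $x$ or $1-x$, and we may assume that no clause repeats a variable. Note that $0\le d\le m$, that the partial derivatives of $d$ lie in $[-1,1]$, and that $d(\cdot,b)$ pulls toward a Boolean $b$ with strength $1$. With $A=36mW$, set
\begin{align*}
P=P'&+\underbrace{\tfrac12\sum_jE_j\,d(X_j,o')}_{\text{push}}
+\underbrace{2W\sum_jE_j\,d(q',X_{j-1})}_{\text{copy}}
+\underbrace{A\sum_jE_j\,(s_j-\tfrac13)}_{\text{select}}\\
&+\underbrace{4mA\sum_jY_j\,(24m\,v_j-1)}_{\text{lock}}
+\underbrace{A\,Y_B\,d(o,X_B)}_{\text{output}} .
\end{align*}
This has degree at most four. Give $q',X,Y,E$ tolerance $1/4$. Give $o'$ tolerance $1/2$ and $o$ tolerance $A/2$. The other tolerances of $P'$ are unchanged. Fix $q\in\mathcal D$ and a clean equilibrium.

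\emph{Selectors.} The derivative $\partial_{E_j}P$ equals $A(s_j-\frac13)$ plus a number in $[0,\frac52mW]$. Hence
\begin{equation}\label{eq:sel}
E_j>0\ \Rightarrow\ s_j<\tfrac12,\qquad\qquad s_j<\tfrac14\ \Rightarrow\ E_j=1 .
\end{equation}
For $j<j'$ we have $s_j+s_{j'}\ge Y_j+(1-Y_j)=1$. So at most one selector is positive.

\emph{Locks.} It follows that the select and output terms contribute at most $A+mA\le2mA$ in absolute value to $\partial_{Y_j}P$. Comparing with the lock term gives
\begin{equation}\label{eq:lock}
Y_j>0\ \Rightarrow\ v_j\le\zeta:=\frac1{12m},\qquad\qquad v_j=0\ \Rightarrow\ Y_j=1 .
\end{equation}
Suppose that $Y_j>0$, and let $a$ be the rounding of $X_j$. The first sum in $v_j$ gives $|X_{j,k}-a_k|\le2\zeta\le1/6$ for all $k$. A clause violated by $(q,a)$ would contribute at least $(5/6)^3>\zeta$ to $v_j$. So $a$ satisfies $\Phi_j(q,\cdot)$, and cleanness gives $a=\Psi^j(q)$.

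Now move $X_{j,k}$ away from $a_k$. The first sum in $v_j$ increases at rate at least $1-4\zeta$. A clause product can decrease only if the literal of $X_{j,k}$ in it is false at $a$. Another literal of that clause is then true at $(q,a)$ and has a factor at most $2\zeta$, so the rate of decrease is at most $2\zeta$. Thus $v_j$ increases at rate at least $1-4\zeta-2m\zeta\ge1/2$. We conclude that
\begin{equation}\label{eq:pull}
\text{the lock term pulls every coordinate of $X_j$ toward $\Psi^j(q)$ with strength }48AY_j .
\end{equation}
This also holds trivially when $Y_j=0$.

The other terms contribute at most $\frac12+2W+A$ in absolute value to $\partial_{X_{j,k}}P$. If $Y_j\ge1/4$, then \eqref{eq:pull} exceeds this by more than the tolerance. In that case $X_j=\Psi^j(q)$, so $v_j=0$ and $Y_j=1$. Every $j$ therefore satisfies one of two alternatives: either $Y_j<1/4$, or $Y_j=1$ and $X_j=\Psi^j(q)$.

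\emph{No lock is open.} Suppose that $j$ is the first index with $Y_j<1/4$. Then $s_j=Y_j<1/4$. By \eqref{eq:sel}, $E_j=1$ and all other selectors vanish. Also $X_{j-1}=\Psi^{j-1}(q)$.

The copy term pulls $q'$ toward $X_{j-1}$ with strength $2W$, and $P'$ opposes it with strength at most $W$. Hence $q'=\Psi^{j-1}(q)\in\mathcal D'$. The push term changes the derivatives in $o'$ by at most $1/2$, and we lowered their tolerance by $1/2$. So the variables of $P'$ form a clean equilibrium of $P'$ at $q'$. Consequently $o'=\Psi^j(q)$.

The push term now pulls $X_j$ toward $\Psi^j(q)$ with strength $1/2$. The copy term does not act on $X_j$, because no other selector is positive. The output term acts only if $j=B$, with strength at most $AY_j$, and \eqref{eq:pull} dominates it. Hence $X_j=\Psi^j(q)$ and $v_j=0$. By \eqref{eq:lock}, $Y_j=1$, a contradiction.

Thus $Y_B=1$ and $X_B=\Psi^B(q)$. The output term pulls $o$ toward $X_B$ with strength $A$, so $o=\Psi^B(q)$.

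Finally, $|\partial_{q_k}P|\le2W+96m^3BA$ on the whole cube. Dividing $P$ and all tolerances by $A/2=18mW$ preserves the equilibria and gives the stated bounds.
\end{proof}

\subsection{From a Line to a Polynomial}
\begin{lemma}\label{lem:line}
Fix $\eta>0$. From a line instance one can compute in polynomial time a module $P(u)$ without input, and a number $\Gamma=\poly(n)$, such that:
\begin{enumerate}
\item[(i)] $P$ has at most $\Gamma$ variables and monomials, and every monomial containing $u_i$ has a coefficient of absolute value at most $\Gamma r_i$;
\item[(ii)] $1/\min_ir_i\le L^{1+\eta}\poly(n)$;
\item[(iii)] in every clean equilibrium the output contains $\xi_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $B$ be a power of two in $[n^a,2n^a)$, where the constant $a$ is chosen below. Extend the line to the smallest length of the form $B^p\ge L$, by putting $\xi_i=\xi_L$ and $\Ver(\xi,i)=\Ver(\xi,L)$ for $i>L$. A forgery for the extended line gives one for the original line. Indices are written with $p\log_2B+1$ bits.

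Take a circuit of fan-in two which, on input $(\xi,i)$, evaluates $\Ver(\xi,i)$ and the binary expansion of $i-1$. Let $\lab(i)$ consist of $(\xi_i,i)$ and the values of all gates of this circuit on that input. All string lengths and clause counts below are at most some $m=O(n^{c_0})$. Here $c_0$ is an absolute constant, and only the implied factor depends on $a$.

We construct modules $P_0,\dots,P_p$ such that $P_k$ computes $\lab(i)\mapsto\lab(i+B^k)$ whenever $B^k$ divides $i$ and $i+B^k\le B^p$.

\emph{The module $P_0$.} The map $\lab(i)\mapsto\lab(i+1)$ is computed by a circuit of fan-in two with $g\le m$ gates, listed in topological order. Consider strings made of an input $q$, markers $\mu_1,\dots,\mu_g$ and gate values $z_1,\dots,z_g$, and put $\mu_0=1$. Let $\Psi$ keep $q$ and simultaneously perform
\[
\mu_t\leftarrow\mu_{t-1},\qquad z_t\leftarrow\mu_{t-1}\wedge(\text{gate $t$ applied to its two current arguments}).
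\]
Each new bit depends on at most three old bits, so \eqref{eq:local} computes $\Psi$. Start with all markers and gate values zero. After $j$ steps, the first $j$ markers are one, the first $j$ gate values are correct, and the remaining markers and gate values are zero. This string is the unique solution of a 3-CNF formula, given $q$. Apply Lemma~\ref{lem:iter} with $g$ iterations. Then fix the initial markers and gate values to zero, and retain only the output gates as outputs. The result is $P_0$. Its cost and inverse tolerances are $\poly(n)$.

\emph{From $P_k$ to $P_{k+1}$.} Let $q=\lab(i)$, where $B^{k+1}$ divides $i$. For $1\le j\le B$, let $\Phi_j(q,X)$ state two conditions. First, $X$ lists the correct gate values for an accepted pair $(\xi,i')$. Second, the base-$B$ digits of $i'-1$ agree with those of $i$ above position $k$, equal $j-1$ at position $k$, and equal $B-1$ below it. Both conditions are 3-CNF formulas, and the second says that $i'=i+jB^k$. A satisfying string therefore equals $\lab(i+jB^k)$ or holds a forgery. Lemma~\ref{lem:iter} gives $P_{k+1}$, at cost $200m^3B$.

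Fixing the input of $P_p$ to $\lab(0)$ gives $P$ and proves (iii).

The cost does not accumulate from level to level. After the first level, each level divides the smallest tolerance by at most $18m\cdot200m^3B$. For $a>4c_0/\eta$ and large $n$, this is at most $B^{1+\eta}$. Since $B^p\le BL$, we obtain (ii).

Each application of Lemma~\ref{lem:iter} adds $\poly(n)$ variables and monomials, and there are at most $n+1$ applications. Consider one application before its final rescaling. The new terms have coefficients at most $\poly(n)$, and their variables have tolerances at least $1/4$. The only old terms that acquire new variables are those containing $q'$. They come from the preceding application or from \eqref{eq:local}, so their coefficients are also at most $\poly(n)$. Rescaling preserves the ratios of coefficients to tolerances, and each tolerance is halved at most once. This proves (i). All numbers have polynomially many bits.
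\end{proof}

\subsection{From a Polynomial to Softmax Backups}
A state with two action values $t$ and $0$ has the backup
\[
\rho_\sigma(t)=t\,\varsigma(\sigma t),\qquad\varsigma(t)=1/(1+e^{-t}),\qquad\rho_\infty(t)=\max\{t,0\}.
\]
Its derivative is $\chi(\sigma t)$, where $\chi(t)=\varsigma(t)+t\varsigma'(t)$. Both $\varsigma(-|t|)$ and $\varsigma'(t)$ are at most $e^{-|t|}$. This gives the inequalities in
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_\sigma(t)-\rho_\sigma(-t)=t,\qquad|\rho_\sigma(t)-\rho_\infty(t)|\le1/\sigma,\qquad|t\rho_\sigma'(t)-\rho_\sigma(t)|\le1/\sigma,\\
|\chi(t)-\mathbf 1\{t>0\}|\le(1+|t|)e^{-|t|}.
\end{gathered}
\end{equation}

For $\sigma=\infty$ we use the following convention. A pair $\rho_\infty(t)-\rho_\infty(-t)$ is differentiated as the linear function $t$. Every other occurrence of $\rho_\infty$ may be given any slope in $[0,1]$ at zero. By the Clarke sum and chain rules, every Clarke subgradient of the functions below arises in this way. All our estimates hold for every such choice.

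\begin{lemma}\label{lem:ridge}
Let $P$ have degree at most four and satisfy Lemma~\ref{lem:line}(i). Rescale $P$ and its tolerances so that $\max_ir_i=\bar r\le1/8$. One can compute in polynomial time a function
\[
f_\sigma(b,x)=\frac1I\sum_{j=1}^Ic_j\,\rho_\sigma\big(w_j^\top(b,x)\big),\qquad|c_j|\le1,\quad\|w_j\|\le1,
\]
and $\varepsilon_0>0$, where $I$ and $1/\varepsilon_0$ are $\poly(\Gamma)$ and do not depend on $\bar r$, such that:
\begin{enumerate}
\item[(i)] the $w_j$ include all coordinate vectors;
\item[(ii)] $f_\sigma(b,x)\ge-2\bar r|b|-1/\sigma$ and $|\partial_bf_\sigma|\le4\bar r$ everywhere;
\item[(iii)] if $b\in[\frac12,2]$, $\sigma\ge\poly(\Gamma)/\min_ir_i$ and $\|\nabla_xf_\sigma(b,x)\|\le\varepsilon_0$, then clipping the numbers $u_i=x_i/(br_i)$ to $[0,1]$ gives an equilibrium of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A smooth function.} Apply the polarization identity
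\[
u_1\cdots u_k=\frac1{2^kk!}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,(e_1u_1+\dots+e_ku_k)^k
\]
to each monomial, allowing repeated variables. Up to a constant, this writes $P=\sum_\nu a_\nu s_\nu p_\nu(u)^{k_\nu}$ with at most $16\Gamma$ terms. Here $p_\nu$ is a signed sum of $k_\nu\le4$ variables, $s_\nu$ is the smallest tolerance of those variables, and $\sum_\nu|a_\nu|\le\Gamma^2$.

Let $\psi_\nu(t)=t^{k_\nu}$ on $[-8,8]$, and extend it with constant derivative on each side. Then $\psi_\nu'$ is bounded by $2^{11}$ and is $2^{10}$-Lipschitz. Put $U=2^{13}\Gamma^2+1$ and $\zeta=2^{-15}\Gamma^{-2}$. Let $\psi_*'$ equal $-1$ on $(-\infty,-\zeta]$, $0$ on $[0,1]$, and $1$ on $[1+\zeta,\infty)$, and be linear in between. Define
\[
F(u)=\sum_\nu a_\nu s_\nu\psi_\nu(p_\nu(u))+U\sum_ir_i\psi_*(u_i).
\]

We claim that if $|\partial_iF(u)|\le r_i/2$ for all $i$, then the clipped point $\bar u$ is an equilibrium. The $i$th derivative of the first sum is at most $2^{13}\Gamma^2r_i$ in absolute value everywhere. The choice of $U$ therefore forces $u_i\in[-\zeta,1+\zeta]$ for all $i$. On this cube the first sum has the same gradient as $P$, and
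\[
|\partial_iP(u)-\partial_iP(\bar u)|\le2^{14}\Gamma^2\zeta r_i=r_i/2 .
\]
If $\partial_iP(\bar u)<-r_i$, then $\partial_iP(u)<-r_i/2$. This requires $\psi_*'(u_i)>0$, so $\bar u_i=1$. The other implication is symmetric, and the claim follows.

\emph{Discretization.} Every term of $F$ has the form $a\,s\,\psi(p(u))$, where $\psi'$ is $\zeta^{-1}$-Lipschitz and constant on each side of $[-8,8]$. For such a term define $v_i=s\,\partial_ip/r_i$. Then $\|v\|_1\le4$, and $v^\top x=sb\,p(u)$ when $x_i=br_iu_i$. Take a grid $-8=t_0<t_1<\dots$ ending at $8$, with spacing $\Delta$. Replace the term by
\[
5a\,\psi'(-8)\Big[\rho_\sigma\Big(\frac{v^\top x}5\Big)-\rho_\sigma\Big(-\frac{v^\top x}5\Big)\Big]
+5a\sum_{k\ge1}\big(\psi'(t_k)-\psi'(t_{k-1})\big)\,\rho_\sigma\Big(\frac{v^\top x-st_kb}5\Big).
\]
Let $\tilde F_\sigma(b,x)$ be the sum of these expressions. All the linear forms have norm at most $1$, and their $b$-coefficients are at most $2\bar r$ in absolute value.

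The $x_i$-derivative of the displayed expression is $av_i$ times
\[
\psi'(-8)+\sum_{k\ge1}\big(\psi'(t_k)-\psi'(t_{k-1})\big)\,\chi\big(\sigma sb\,(p(u)-t_k)/5\big).
\]
With step functions in place of $\chi$, this is within $\Delta/\zeta$ of $\psi'(p(u))$. If $b\ge1/2$ and $\sigma\ge10/(\Delta\min_ir_i)$, the arguments of $\chi$ are at least one apart. By \eqref{eq:rho}, using $\chi$ then adds an error of at most $(\Delta/\zeta)\cdot2\sum_{j\ge0}(1+j)e^{-j}<6\Delta/\zeta$. A suitable $\Delta=1/\poly(\Gamma)$ therefore gives
\[
\big|\partial_{x_i}\tilde F_\sigma(b,x)-\partial_iF(u)/r_i\big|\le1/4\qquad\text{for all $i$ and $x$.}
\]

Append the coordinate vectors with coefficient zero. Let $I$ be the total number of linear forms, and let $c_*$ be the largest absolute coefficient in $\tilde F_\sigma$. Set $f_\sigma=\tilde F_\sigma/(Ic_*)$ and $\varepsilon_0=1/(4Ic_*)$. Then (i) holds, and (iii) follows from the claim.

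At $b=0$ and $\sigma=\infty$, each replaced term equals $a\psi'(\pm8)\,v^\top x$, where the sign is that of $v^\top x$. Hence
\[
\tilde F_\infty(0,x)\ge U\|x\|_1-2^{13}\Gamma^2\|x\|_\infty\ge0 .
\]
Now (ii) follows from the bound on the $b$-coefficients, from \eqref{eq:rho}, and from $|\chi|\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Take $P$ from Lemma~\ref{lem:line} and $f_\sigma$ from Lemma~\ref{lem:ridge}. The scale $\bar r$ is chosen below. Write $\theta=(y,z)$ with $y\in\R$ and $z=(b,x)$. Put $z^\circ=(1,0)$ and $\theta^\circ=(0,z^\circ)$. Let $e_y$ be the unit vector of the coordinate $y$, and regard each $w_j$ as a vector with $y$-coordinate zero.

\textbf{The MDP.} The states are a hub and states $\mathsf p_j,\mathsf g_j$ for $0\le j\le I$. Transitions do not depend on the action. The hub stays in place with probability $1/2$, moves to $\mathsf p_0$ with probability $1/4$, and moves to each other $\mathsf p_j$ with probability $1/(4I)$. Each $\mathsf p_j$ moves to $\mathsf g_j$, and each $\mathsf g_j$ moves to the hub. In every state, the behavior policy takes action $1$ with probability $\gamma^2/16$. The features and rewards are as follows, and all others are zero.
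\begin{center}
\begin{tabular}{llll}
\toprule
State & Action & Feature & Reward\\
\midrule
$\mathsf p_0$ & both & $(\gamma/2)e_y$ & $1$\\
$\mathsf g_0$ & $1$ & $e_y$ & $0$\\
$\mathsf p_j$, $j\ge1$ & both & $(\gamma c_j/4)e_y$ & $0$\\
$\mathsf g_j$, $j\ge1$ & $1$ & $w_j$ & $w_j^\top z^\circ$\\
\bottomrule
\end{tabular}
\end{center}

From every state, the chain is at the hub after two steps with probability at least $1/4$. Its distance from stationarity is thus at most $(3/4)^{\lfloor t/2\rfloor}\le2^{1-t/5}$. The stationary probabilities are $1/8$ for $\mathsf p_0$ and $\mathsf g_0$, and $1/(8I)$ for each other $\mathsf p_j$ and $\mathsf g_j$.

The matrix $C$ is block diagonal. Its blocks are $\kappa_0/8$ and $C_1$, where
\[
\kappa_0=\frac{\gamma^2}{16}\Big(5+\frac1I\sum_jc_j^2\Big)\in\Big[\frac{5\gamma^2}{16},\frac{3\gamma^2}8\Big],\qquad
C_1=\frac{\gamma^2}{128I}\sum_jw_jw_j^\top .
\]
By Lemma~\ref{lem:ridge}(i), Assumption~\ref{as:1} holds with $\lambda=\gamma^2/(128I)$. Also $\|C_1\|\le1$.

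The backup is zero at the hub, $\rho_\sigma(y)$ at $\mathsf g_0$, and $\rho_\sigma(w_j^\top z)$ at $\mathsf g_j$. Summing over the table gives $h(\theta)=\big(H(\theta)/8,\ C_1(z^\circ-z)\big)$, where
\[
H(\theta)=\frac\gamma2+\frac{\gamma^2}2\rho_\sigma(y)-\kappa_0y+\frac{\gamma^2}4f_\sigma(z).
\]
Therefore
\begin{equation}\label{eq:J}
J_\sigma(\theta)=\frac{H(\theta)^2}{8\kappa_0}+(z-z^\circ)^\top C_1(z-z^\circ).
\end{equation}

\textbf{Stationary points are close to $\theta^\circ$.} Let $\sigma\ge\sigma_0$, $\upsilon=4\bar r+2/\sigma_0$ and $D=\|z-z^\circ\|$. We will have $\upsilon\le\gamma/12$. Since $\frac{\gamma^2}2\max\{y,0\}-\kappa_0y\ge\gamma^2|y|/8$, Lemma~\ref{lem:ridge}(ii) and \eqref{eq:rho} give
\begin{equation}\label{eq:H}
H\ge\frac\gamma2+\frac{\gamma^2}8|y|-\upsilon(2+D).
\end{equation}
The third relation in \eqref{eq:rho} and the bound on $\partial_bf_\sigma$ give
\[
S:=\langle\nabla H,\theta-\theta^\circ\rangle=H-\frac\gamma2+e\qquad\text{for some }|e|\le\upsilon .
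\]
Thus $S\ge\gamma^2|y|/8-\upsilon(3+D)$. Since $\gamma/2-e\in[\gamma/4,1]$,
\[
HS=S^2+(\gamma/2-e)S\ge\gamma^3|y|/32-\upsilon(3+D).
\]
Together with \eqref{eq:J}, this shows that for every $\theta\in\R^N$,
\begin{equation}\label{eq:rad}
\langle\nabla J_\sigma(\theta),\theta-\theta^\circ\rangle\ge2\lambda D^2+\frac\gamma{48}|y|-\frac{\upsilon(3+D)}{\gamma^2}.
\end{equation}

Put $D_0=\min\{1/4,\gamma\varepsilon_0/96\}$. Choose $\varepsilon$ and $\bar r$ inverse-polynomially small, and $\sigma_0$ large enough, so that
\[
\iota:=\varepsilon+3\upsilon/\gamma^2\le\gamma\lambda D_0^2/200 .
\]
This is possible because $\lambda$ and $\varepsilon_0$ do not depend on $\bar r$. Increase $\sigma_0$ if necessary to meet the condition in Lemma~\ref{lem:ridge}(iii). By Lemma~\ref{lem:line}(ii), we can take $\sigma_0\le L^{1+\eta}\poly(n)$. This proves properties 1 and 2.

Let $\theta$ be as in property 3. Since $\theta^\circ\in\Theta$, in both cases the left side of \eqref{eq:rad} is at most $\varepsilon(1+D+|y|)$. Hence
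\[
2\lambda D^2+\gamma|y|/96\le\iota(1+D).
\]
If $D>D_0$, then $2\lambda D^2\ge\lambda D_0^2(1+D)$, which is impossible. So $D\le D_0$, and then also $|y|\le D_0$. In particular $b\in[\frac12,2]$ and $\|\theta\|\le3/2$. As $R=2$, we have $\|\nabla J_\sigma(\theta)\|\le2\varepsilon$ in both cases.

\textbf{Decoding.} By \eqref{eq:H}, $H\ge\gamma/4$. Differentiating \eqref{eq:J} in $x$ gives
\[
\nabla_xJ_\sigma=\frac{\gamma^2H}{16\kappa_0}\nabla_xf_\sigma+2\big(C_1(z-z^\circ)\big)_x,\qquad\frac{\gamma^2H}{16\kappa_0}\ge\frac\gamma{24}.
\]
It follows that $\|\nabla_xf_\sigma\|\le48(\varepsilon+D_0)/\gamma\le\varepsilon_0$. By Lemma~\ref{lem:ridge}(iii), clipping the numbers $x_i/(br_i)$ gives an equilibrium of $P$. List the pairs held by its registers and its output. If the equilibrium is not clean, the list contains a forgery. Otherwise it contains $\xi_L$, by Lemma~\ref{lem:line}(iii). This proves property 3.

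If there are no forgeries, every equilibrium is clean. The output variables have the largest tolerance, $\bar r$. An output bit $1$ therefore has $x_i\ge\bar r/2$, and an output bit $0$ has $x_i\le0$. These cases can be distinguished from any point at distance less than $\bar r/4$. This proves property 4. \qed

\subsection{Proofs of Corollaries \ref{cor:1} and \ref{cor:2}}
Run the given algorithm on the MDP of Theorem~\ref{thm:main} with $\sigma=\sigma_0$, and decode its answer. A running time $(1+\sigma)^\kappa\poly$ becomes $L^{\kappa(1+\eta)}\poly(n)$, and $\eta>0$ is arbitrary. A transition of the MDP can be simulated in expected polynomial time. So a bound on the number of transitions gives a bound on the running time, up to a factor polynomial in $n$. This proves Corollary~\ref{cor:1}.

Since $\log\sigma_0=O(n)$, a running time polynomial in $\log\sigma$ would solve line instances in polynomial time. For $J_\infty$, decrease $\varepsilon$ below the distance in property 4 and apply that property. This proves Corollary~\ref{cor:2}. \qed

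\section{Proofs of Theorems \ref{thm:gq} and \ref{thm:replay}}
In this section $J=J_\sigma$, and $O^*(\cdot)$ hides a factor $\poly$. By Lemma~\ref{lem:soft}, the quantities $J,\nabla J,G_t,U_t$ are $O^*(1)$ on $\Theta\times\Omega$. The map $U_t$ is $O^*(1)$-Lipschitz in both arguments, and $G_t$ is $O^*(1)$-Lipschitz in $\omega$. There is a positive integer $K=O^*(1+\sigma)$ such that $\nabla J$ and $G_t$ are $K$-Lipschitz in $\theta$. In particular, the gap is $O^*(K)$-Lipschitz.

\subsection{Proof of Theorem \ref{thm:gq}(a)}
We combine the look-back argument of \cite{BRS18,WZ20} with the Moreau envelope argument of \cite{DD19}. For an integer $\ell$, set
\[
\alpha=\frac1{K\ell^2},\qquad\beta=\ell^{-1/2},\qquad T=K\ell^3,\qquad k=\lceil\tau\log_2\ell\rceil+1 .
\]
Divide time into blocks of length $\ell$. Condition on the past at the start of one block. Let $\bar\theta$ be its first iterate and let $\bar\omega=\omega^*(\bar\theta)$. Sums over $t$ run over this block. Throughout the block, $\|\theta_t-\bar\theta\|=O^*(1/(K\ell))$.

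\emph{Tracking error.} Expanding $\|\omega_{t+1}-\bar\omega\|^2$ and telescoping gives
\[
\frac1\ell\sum_t\langle U_t(\theta_t,\omega_t),\bar\omega-\omega_t\rangle\le O^*\Big(\frac1{\beta\ell}+\beta\Big).
\]
Discard the first $k$ terms. In the others, replace $(\theta_t,\omega_t)$ by $(\bar\theta,\omega_{t-k})$. These changes alter the average by $O^*(k/\sqrt\ell)$. Given the past at time $t-k$, the transition at time $t$ is within $2/\ell$ of stationarity. Under stationarity,
\[
\E_\mu\langle U_t(\bar\theta,\omega),\bar\omega-\omega\rangle=(\bar\omega-\omega)^\top C(\bar\omega-\omega)\ge\lambda\|\bar\omega-\omega\|^2 .
\]
Hence $\ell^{-1}\sum_t\E\|\omega_t-\bar\omega\|^2=O^*(k/\sqrt\ell)$.

The vectors $G_t(\bar\theta,\bar\omega)+\frac12\nabla J(\bar\theta)$ have stationary mean zero. Two of them more than $k$ steps apart have expected inner product $O^*(1/\ell)$. Their average therefore has second moment $O^*(k/\ell)$. By the Lipschitz properties of $G_t$, the error
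\[
e=\frac1\ell\sum_tG_t(\theta_t,\omega_t)+\frac12\nabla J(\bar\theta)\qquad\text{satisfies}\qquad\E\|e\|^2=O^*(k/\sqrt\ell).
\]

\emph{Descent.} Let $\mathcal E(\theta)=\min_{v\in\Theta}\{J(v)+K\|v-\theta\|^2\}$. Let $\hat\theta$ be the minimizer for $\bar\theta$, and put $D=\|\hat\theta-\bar\theta\|$. Strong convexity gives $J(\bar\theta)-J(\hat\theta)\ge\frac32KD^2$. Smoothness then gives $\langle\nabla J(\bar\theta),\bar\theta-\hat\theta\rangle\ge KD^2$. If $\theta^+$ is the first iterate of the next block, summing the one-step expansions yields
\[
\|\theta^+-\hat\theta\|^2\le D^2-\alpha\ell KD^2+2\alpha\ell\|e\|D+O^*(\alpha^2\ell^2).
\]
Using $\hat\theta$ as a candidate in $\mathcal E(\theta^+)$, we get
\[
\mathcal E(\theta^+)\le\mathcal E(\bar\theta)-\alpha\ell\Big[\tfrac12(KD)^2-2\|e\|^2-O^*(1/\ell)\Big].
\]
Now $0\le\mathcal E\le O^*(1)$ and $\alpha T=\ell$. So the average of $\E(KD)^2$ over the blocks is $O^*(k/\sqrt\ell)$.

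The optimality condition for $\hat\theta$ gives $\gap(\hat\theta)\le4RKD$. Hence $\gap(\theta_t)=O^*(KD+1/\ell)$ throughout the block. Therefore $\E[\gap(\theta_M)]=O^*(k^{1/2}\ell^{-1/4})$, which is at most $\varepsilon$ for some $\ell=\poly$. \qed

\subsection{Proof of Theorem \ref{thm:gq}(b)}
Take $\gamma=0.9$, features $1/2$ and $1$, the uniform behavior policy, and independent rewards that are uniform on $[0,1]$. Then $C=\lambda=5/8$ and $\bar V(\theta)=\theta/2+\rho_\sigma(\theta/2)$, so
\[
h(\theta)=0.375-0.2875\,\theta+0.675\,\rho_\sigma(\theta/2),\qquad h'(\theta)=0.3375\,\chi(\sigma\theta/2)-0.2875 .
\]
For $\sigma\ge12$, \eqref{eq:rho} gives $h\ge0.3$. We have $\chi(t)\ge0.95$ for $t\ge3$ and $\chi(t)\le0.05$ for $t\le-3$. Thus, if $|\theta|\ge6/\sigma$, then $h'$ has the sign of $\theta$ and $|h'|\ge0.03$. In that case
\[
\gap(\theta)\ge2|J'(\theta)|=6.4\,h|h'|>1/20 .
\]

On $\Theta\times\Omega$ we have $|G_t|\le23$. If $\alpha T\le1/50$, the iterates up to time $T$ stay above $1/2$, and the probability in question is zero. Suppose that $\alpha T>1/50$. Given the past and the current action, the next iterate before projection is uniform on an interval of length at least $\alpha/2$. So for every $t\le T$,
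\[
\mathbb P(|\theta_t|<6/\sigma)\le\frac{24}{\alpha\sigma}\le\frac{1200\,T}\sigma .
\]
This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:replay}}
Keep $n_0$ transitions, with a gap of $O(\tau\log n_0)$ steps before each one. They can be coupled with independent stationary transitions, with failure probability at most $0.05$. Define $\hat C$, $\hat h$ and $\hat J$ from their empirical averages.

Each entry of $\phi_t\phi_t^\top$, $\delta_t(\theta)\phi_t$ and $\phi_t\nabla\bar V_{s_{t+1}}(\theta)^\top$ is $O^*(1)$ on $\Theta$, uniformly in $\sigma$, by Lemma~\ref{lem:soft}. Each is computed from $(\theta,\sigma)$, the reward and the relevant features by $O(N|\mca|)$ arithmetic operations and exponentials.

We use the following result \cite{KM97}, \cite[Theorem 8.14]{AB99}. A class of Boolean functions with $p$ real parameters, computed by at most $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(p^2t^2)$. Treating $\sigma$ as a parameter, each entry above therefore defines a class of pseudo-dimension $\poly$. The uniform law of large numbers for bounded classes of finite pseudo-dimension \cite{AB99} now applies. With probability at least $0.95$, the errors in $\hat C$, $\hat h$ and $\nabla\hat h$ are $O^*(\sqrt{(\log n_0)/n_0})$, uniformly in $\theta\in\Theta$ and $\sigma$.

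For some $n_0=\poly$, this gives $\hat C\succeq(\lambda/2)I$ and $\|\nabla\hat J-\nabla J\|\le\varepsilon/(4R)$ on $\Theta$. The function $\hat J$ is then $O^*(1)$ and has a $\hat K$-Lipschitz gradient, where $\hat K=O^*(1+\sigma)$.

Run projected gradient descent on $\hat J$ with stepsize $1/\hat K$. A step from $\theta$ to $\theta^+$ lowers $\hat J$ by at least $\frac12\hat K\|\theta^+-\theta\|^2$. The gap of $\hat J$ at $\theta^+$ is at most $4R\hat K\|\theta^+-\theta\|$. So within $O^*(\hat K)$ steps this gap falls below $\varepsilon/2$. The gap of $J$ at that point is at most $\varepsilon$. Each step takes $\poly$ operations. \qed

\section{Softmax Has Bounded Gradient and Linear Curvature}
We prove Lemma~\ref{lem:soft}. Fix $s$ and a unit vector $v$. Let $q=\phi_{s,a}^\top\theta$ and $g=\phi_{s,a}^\top v$, regarded as random variables under $a\sim\pi_\theta(\cdot|s)$. Put $Z=\sum_ae^{\sigma q_a}$.

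The quantity $\log Z$ is at least $\sigma\max_aq_a$. It also equals $\sigma\E q$ plus the entropy of $\pi_\theta(\cdot|s)$. Hence $\sigma(\max_aq_a-\E q)\le\log|\mca|$, which is the first claim. It implies that $\sigma\E|q-\E q|\le2\log|\mca|$.

We have $\bar V_s=\partial_\sigma\log Z$. Differentiating in the direction $v$ gives
\[
v^\top\nabla\bar V_s=\E g+\sigma\E[g\,(q-\E q)],\qquad
v^\top\nabla^2\bar V_s\,v=2\sigma\operatorname{Var}(g)+\sigma^2\E[(g-\E g)^2(q-\E q)].
\]
Since $|g|\le1$, the other two claims follow. \qed

\end{document}
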